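# Reducing the Order of Data Shapley Interactions from $n$ to $\min(d,\log t)$ for KNN Models, and Why Lower Orders Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactions enter data valuation because a set of training points is not worth the sum of its members. Pair interactions can be computed exactly for KNN models, but which order of interaction suffices to know what a subset is worth? We show that the answer is governed by the feature dimension $d$ and the number $t$ of test points, and that the transition is abrupt. For every $k$, the interaction indices of order at most $\min\{d+1,\lfloor\log_2t\rfloor+1\}$ determine the scores of all $2^n$ training subsets exactly. In contrast, all indices of order at most $d-4$ together can be useless: a subset with score $1-\varepsilon$ exists, yet no selection rule based on these indices beats a constant classifier by more than $\varepsilon$. The same failure occurs at order $\Omega(\log t/\log\log t)$. When both parameters are bounded, it occurs within a polylogarithmic factor of $\min\{d,\log t\}$. In particular, exact pair interactions can fail completely in six dimensions.

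## 1 Introduction

Data valuation scores training points in order to decide which ones to keep, buy or discard [1]. These decisions concern subsets. A valuation is useful for them only if it carries information about the score of a model trained on a subset.

**KNN-Shapley and STI-KNN.** Jia et al. [2] computed exact Shapley values for the $k$-nearest-neighbor (KNN) model. Later algorithms cover weighted votes and Banzhaf values [3,4]. Individual values do not describe redundancy, so Belaid et al. [5] moved to pairs. Their algorithm, STI-KNN, returns the exact Shapley–Taylor matrix in time $\mathcal O(tn^2)$. This raises the question of whether pairs are enough and, if not, where one can stop. Order $r$ suffices for games without interactions above order $r$ [6], but KNN games generally have interactions of order $n$.

**Values vs. subset selection.** Wang et al. [7] proved that Shapley values can be no better than random guessing for comparing subsets. Their result concerns first-order values and unrestricted utility functions. Bai and Zhi [8] study the limits of per-point values in a coverage model. Tian et al. [9] point out that the utilities of actual learners are restricted, so the impossibility in [7] need not apply to them. We answer the question for an actual learner and at higher orders.

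**Inclusion–exclusion.** Our problem is related to recovering the measure of a union from the measures of intersections. For $n$ arbitrary sets, approximation requires intersections of about $\sqrt n$ sets [10]. Exact recovery from logarithmic order is known for DNF counting [11] and for mixtures of permutations [12]. For balls and halfspaces in $\mathbb R^d$, exact formulas use at most $d+1$ sets at a time [13,14]. Our positive result builds on these ideas.

The negative result requires showing that such geometric formulas cannot be shortened even approximately. The strongest earlier bound we know of is $\Omega(d^{1-\delta})$ for each fixed $\delta>0$. It follows from Sherstov's constant-width DNF formulas [15], whose terms are halfspaces. We obtain $d-\mathcal O(1)$.

Our contribution is summarized below, for fixed $\varepsilon$ and every $k$. Neither threshold depends on $n$.

| Constraint | Order that determines every score | Order at which selection can fail |
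|---|---|---|
| dimension $d$ | $d+1$ | $d-4$ |
| at most $t$ test points | $\lfloor\log_2t\rfloor+1$ | $\Omega(\log t/\log\log t)$ |
| both, with $s=\min\{d,\log_2t\}$ | $\lfloor s\rfloor+1$ | $\Omega(s/\log^6s)$ |

## 2 Setting and Notation

### 2.1 Valuation function of the KNN model

The training set is $N=\{1,\dots,n\}$, with features $x_i\in\mathbb R^d$ and labels $y_i$. The test set $T$ is a multiset of $t$ labeled points. Distances are Euclidean, and ties are broken by index.

We use the score of [2,5]. For $z\in T$ and $S\subseteq N$, take the $\min(k,|S|)$ points of $S$ nearest to $z$. Let $u_z(S)$ be the number of these that carry the label of $z$, divided by $k$. The *game* is
$$v(S)=\frac1t\sum_{z\in T}u_z(S).$$

### 2.2 Shapley interactions of order $r$

The Möbius coefficients of $v$ are $M_v(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}v(B)$. The Shapley–Taylor index (STI) of order $r$ [16] is
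$$\phi_A=M_v(A)\quad(|A|<r),\qquad \phi_A=\sum_{B\supseteq A}\binom{|B|}{r}^{-1}M_v(B)\quad(|A|=r).$$
STI-KNN computes the case $r=2$.

**Example.** Let $k=t=1$. Suppose that points $1,2,3$ are listed by increasing distance and that only point $2$ has the wrong label. Then $M_v(12)=0$, $M_v(13)=M_v(23)=-1$ and $M_v(123)=1$. Hence $\phi_{12}=1/3$ and $\phi_{13}=\phi_{23}=-2/3$. Pair interactions thus carry information about higher orders, which a lower bound must also neutralize.

**All indices at once.** An *index at $A$* is a linear functional of $v$ that is invariant under the permutations of $N$ fixing each point of $A$. This covers semivalues, STI, the Shapley and Banzhaf interaction indices [17], Faith-Shap [18], and the scores $v(A)$ and $v(N\setminus A)$. The *profile of order $r$* is the table
$$\Lambda_{A,p}(v)=\sum_{B\supseteq A,\ |B|=p}M_v(B),\qquad |A|\le r,\quad 0\le p\le n. \tag{1}$$
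Each entry is an index at $A$. Conversely, the weight that an index at $A$ gives to $M_v(B)$ depends only on $B\cap A$ and $|B|$. By inclusion–exclusion, the index is a linear combination of the entries $\Lambda_{A',p}$ with $A'\subseteq A$. Knowing the profile is therefore the same as knowing every index of order at most $r$.

**Moments.** Let $\mu$ be a signed measure on the subsets of a finite set. We write
$$\|\mu\|=\sum_P|\mu(P)|,\qquad \hat\mu(A)=\sum_{P\supseteq A}\mu(P).$$
The notation $\mu\equiv_r\mu'$ means that $\hat\mu(A)=\hat\mu'(A)$ for all $|A|\le r$, including $A=\emptyset$. The positive and negative parts of $\mu$ are $\mu^+$ and $\mu^-$. The unit mass at $P$ is $\delta_P$.

## 3 Method: Locating the Critical Order

**Theorem 1 (exact recovery).** *Fix $k\ge1$ and a training set in $\mathbb R^d$. Let $v$ and $v'$ be the games of two test sets with at most $t$ points each.*

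*(a) If their profiles of order $\min\{d+1,\lfloor\log_2t\rfloor+1\}$ agree, then $v=v'$.*

*(b) Let $s_t$ be the largest $s$ with $\binom{s}{\lfloor s/2\rfloor}\le2t$. If their STI of some order $r\ge k+2+\min\{d+1,s_t\}$ agree, then $v=v'$.*

*(c) For all $k,d,t$, there are instances with $v\ne v'$ whose profiles of order $\min\{d-1,\lfloor\log_2t\rfloor\}$ agree.*

The order in (a) is thus optimal when $t<2^d$, and within one of optimal otherwise. In (b), $s_t=(1+o(1))\log_2t$.

One might expect slightly lower orders to give good approximations. Our main result shows that they need not.

**Theorem 2 (complete failure).** *Let $k,r\ge1$, $0<\varepsilon<1/2$ and $J=\lceil2/\varepsilon^2\rceil$. There are a two-class training set in $\mathbb R^d$, a budget $m$, and $J$ class-balanced test sets of a common size $t$, whose games $v_1,\dots,v_J$ satisfy:*

1. *all $v_j$ have the same profile of order $r$;*
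2. *for each $j$, some set $S_j$ of size $m$ has $v_j(S_j)\ge1-\varepsilon$;*
3. *every set $S$ with $|S|\le m/\varepsilon$ has $\frac1J\sum_jv_j(S)\le\frac12+\varepsilon$.*

*Any one of the following can be required in addition, with absolute implied constants:*

- *(A) $d=r+4$;*
- *(B) $\log t=\mathcal O(r\log(r/\varepsilon))$;*
- *(C) both $d$ and $\log t$ are $\mathcal O(r\log^6(r/\varepsilon))$.*

### 3.1 Algorithm

The instances of Theorem 2 come from a measure of tiny mass that imitates a random singleton.

**Definition.** An *$(r,\theta)$-decoy* consists of:

- a finite set $E$;
- a probability vector $U$ on $E$ whose entries are reciprocals of integers, which we identify with $\sum_eU(e)\delta_{\{e\}}$;
- a rational signed measure $R$ on $2^E$ with
$$\|R\|\le\theta,\qquad R\equiv_rU-\delta_\emptyset. \tag{2}$$

A *denominator* is a positive integer $Q$ such that $QU$ and $QR$ are integral.

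Take $J$ disjoint copies $(E_j,U_j,R_j)$, and let $E^*=\bigcup_jE_j$. A *pattern* is the empty set, a singleton of $E^*$, or a set in the support of some $R_j$. The decoy has *rank at most $\rho$* if there are vectors $a_e,b_P\in\mathbb R^\rho$, indexed by $e\in E^*$ and by the patterns, such that $\langle a_e,b_P\rangle$ is positive for $e\in P$ and negative for $e\notin P$.

> **Algorithm 1.** Construction of $J$ indistinguishable test sets.
>
> **Input:** $k$, $J$, and a decoy of rank at most $\rho$ with denominator $Q$.
>
> 1. Set $L=JQ$, and call $1,\dots,L$ *colors*.
> 2. For each $e\in E^*$, split the colors into $QU(e)$ intervals of length $J/U(e)$. Create a *main site* $(e,I)$ for each interval $I$, and a *filler site* $(e,\gamma)$ for each color $\gamma$.
> 3. For a pattern $P$ and a color $\gamma$, declare *near* the main sites $(e,I)$ with $e\in P$ and $\gamma\in I$, and the filler sites $(e,\gamma)$ with $e\notin P$.
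> 4. Place the sites and points $\xi(P,\gamma)$ in $\mathbb R^{\rho+1}$, with no site at the origin. Seen from $\xi(P,\gamma)$, the near sites must be strictly closer than the origin, and all other sites strictly farther.
> 5. Put $k$ training points of class 0 at each site, and $k$ of class 1 at the origin.
> 6. For $j=1,\dots,J$, set $D_j=U_j-R_j+\sum_{i=1}^JR_i^+$.
> 7. Form $T_j$ from $Q\,D_j(P)$ test points of class 0 at each $\xi(P,\gamma)$, and the same total number of test points of class 1 at the origin.

**Explaining the construction.** Line 2 makes all main sites of one copy equally valuable. Line 3 gives every class-0 test point the same number of near sites, so neighborhood sizes reveal nothing. Line 4 is possible by Lemma 5. In line 6, almost all the mass of $D_j$ lies on singletons of the $j$-th copy, so a good subset must concentrate on that copy. By (2), the small remainder erases $j$ from all moments of order at most $r$.

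*Proof of Theorems 1 and 2.* See Appendix A. ∎

### 3.2 Analysis of the critical order

**No selection rule escapes.** A rule may see the training features, the labels and the whole profile. It may use randomness, unlimited time, and $1/\varepsilon$ times the budget. Its input is the same for all $j$. On one of the test sets, its expected score is therefore at most $1/2+\varepsilon$. A constant classifier scores $1/2$.

**Scores cannot be estimated either.** Keep only the class-0 test points. The profiles still agree, while $v_1(S_1)\ge1-\varepsilon$ and $v_2(S_1)\le\varepsilon$ (Appendix A.2).

**The parameter $k$ does not move the threshold.** Belaid et al. observed that $k$ barely changes the shape of the pair matrix. In the same spirit, the bounds in Theorems 1(a) and 2 are free of $k$. For STI alone, the transition in the dimension lies between orders $d-4$ and $d+k+3$.

**Averaging over the test set causes the loss.** For $t=1$, Theorem 1(a) needs only first-order indices. This supports keeping values separate for each test point, as proposed in [9].

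**Majority vote.** For odd $k$, Theorem 2 also holds for the accuracy of the majority vote. One takes $J=\lceil2k/\varepsilon^2\rceil$ and replaces $r/\varepsilon$ by $rk/\varepsilon$ in (B) and (C). See Appendix A.2.

**Unions of halfspaces.** In $\mathbb R^d$, the intersections of at most $d$ halfspaces determine the measure of their union [13]. Two orders lower, they can say almost nothing.

**Corollary 3.** *For every $d\ge3$ and $\varepsilon>0$, there are finitely many halfspaces in $\mathbb R^d$ and two probability measures that agree on every intersection of at most $d-2$ of them. The union of the halfspaces has measure at least $1-\varepsilon$ under the first and at most $\varepsilon$ under the second.*

## 4 Discussion: Examples Above and Below the Critical Order

*Above: triangles suffice in the plane.* For $k=1$ and points in general position, recovery has a closed form:
$$v(S)=\sum_{\sigma\in\mathrm{Del}(S)}M_v(\sigma).$$
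The sum runs over the nonempty simplices of the Delaunay triangulation of $S$. This is the inclusion–exclusion identity of [13,14], read as a statement about interactions (Appendix A.1). For planar data such as the Circle dataset in [5], a subset's score is the sum of the coefficients on its Delaunay vertices, edges and triangles.

*Below: hiding from the pair matrix.* Follow a uniformly random path down a binary tree of height $H$. Let $P_1$ and $P_2$ be the sets of nodes at which the path turns left and right, respectively. Consider
$$\frac1H\,\mathbb E\bigl[2\delta_{P_1}+2\delta_{P_2}-\delta_{P_1\cup P_2}\bigr].$$
Given that the path reaches an internal node, the bracket gives that node expected weight $1+1-1=1$. For the node together with an ancestor, the ancestor's turn is already known, so the expected weight is $1-1=0$.

On single nodes and pairs, this measure therefore imitates one random node, although its norm is at most $5/H$. Algorithm 1 turns it into test sets in $\mathbb R^6$. They have identical STI-KNN matrices, but their planted good subsets share only the $k$ points of class 1.

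## 5 Conclusions and Future Work

For KNN models, interactions of order about $\min\{d,\log t\}$ contain the value of every training subset. Slightly lower orders give no worst-case guarantee for data selection. In terms of the dimension, only four orders separate complete failure from exact recovery.

The lower bounds concern worst-case data. In (A), the test set is doubly exponential in $d$ for $r\ge2$. Part (C) reduces its logarithm to within a polylogarithmic factor of the minimum allowed by Theorem 1. The recovery theorem assumes exact indices and makes no claim about running time or numerical stability. It remains open to settle the orders $d-3,\dots,d$ for selection, and to close the $\log\log t$ gap in (B).

## A Lemmas and Proofs of Theorems 1 and 2

Appendix A.1 proves Theorem 1. Appendix A.2 reduces Theorem 2 to the existence of decoys. Appendices A.3, A.4 and A.5 construct the decoys for (A), (B) and (C), and are independent of one another.

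### A.1 Proof of exact recovery

A family of sets *shatters* $A$ if its intersections with $A$ include every subset of $A$. The first lemma is the argument of Frankl and Pach [19].

**Lemma 1 (vanishing moments).** *If $\mu\ne0$ and $\mu\equiv_r0$, then the support of $\mu$ shatters a set of size $r+1$.*

*Proof.* A maximal set of the support has a nonzero moment. Choose an inclusion-minimal $A$ with $\hat\mu(A)\ne0$. Then $|A|>r$, and for every $B\subseteq A$,
$$\sum_{P:\,P\cap A=B}\mu(P)=\sum_{B\subseteq C\subseteq A}(-1)^{|C\setminus B|}\hat\mu(C)=\pm\hat\mu(A)\ne0 .$$
So $A$ is shattered, and hence so is each of its subsets. ∎

A *prefix* is a set consisting of the $j$ training points nearest to some test point, for some $j\ge1$. The next lemma is the classical bound for balls, adapted to ties.

**Lemma 2 (prefixes).** *The prefixes of finitely many test points do not shatter any set of size $d+2$.*

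*Proof.* For small $\eta>0$, each test point $x$ ranks the training points by $\|x_i-x\|^2+\eta i$. Put $h_i=\|x_i\|^2+\eta i$. Every prefix has the form $\{i:g(x_i)>h_i\}$, where $g$ is affine and equality never occurs.

On any $d+2$ points there is a nonzero $\alpha$ with $\sum\alpha_i=0$ and $\sum\alpha_ix_i=0$. The sum $\sum\alpha_i(g(x_i)-h_i)$ is then independent of $g$. A prefix cutting out $\{i:\alpha_i>0\}$ makes this sum positive. A prefix cutting out $\{i:\alpha_i<0\}$ makes it negative. They cannot both exist. ∎

**Decomposition into prefixes.** Let $f_P(S)=\min(k,|S\cap P|)/k$. Fix a test point $z$ with prefixes $P_1\subset\dots\subset P_n$, and put $P_0=\emptyset$. Let $a_j$ indicate that its $j$-th neighbor has the right label, and put $a_{n+1}=0$. The difference $k(f_{P_j}-f_{P_{j-1}})(S)$ indicates that the $j$-th neighbor is among the $k$ nearest points of $S$. Summation by parts gives
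$$u_z=\sum_{j=1}^n(a_j-a_{j+1})f_{P_j}. \tag{3}$$
The second forward difference of $j\mapsto\min(k,j)$ is $-1$ at $j=k-1$ and zero elsewhere. Hence, for $|A|=s\ge2$,
$$M_{f_P}(A)=\kappa_s\,\mathbf 1[A\subseteq P],\qquad \kappa_s=\frac{(-1)^{s-k}}k\binom{s-2}{k-1}. \tag{4}$$
In particular, $\kappa_s\ne0$ for $s>k$.

By (3), $w=v-v'$ equals $\sum_P\mu(P)f_P$, where $\mu$ is supported on at most $2t$ chains of prefixes. If all sets in the support have size at most $k$, then $w$ is additive. In both (a) and (b), $w$ vanishes on singletons, so then $w=0$. It remains to rule out a support set of size greater than $k$.

*Proof of Theorem 1(a).* Let $r$ be the stated order. Suppose that the largest size in the support is $p>k$, and let $\mu_p$ be the restriction of $\mu$ to sets of size $p$. By (4), $M_w(B)=\kappa_p\mu(B)$ whenever $|B|=p$. Therefore
$$0=\Lambda_{A,p}(w)=\kappa_p\,\hat\mu_p(A)\qquad(|A|\le r).$$
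By Lemma 1, the support of $\mu_p$ shatters a set of size $r+1$. Lemma 2 gives $r\le d$. Each chain has at most one set of size $p$, so $2^{r+1}\le2t$. These two bounds contradict the choice of $r$. ∎

*Proof of Theorem 1(b).* The hypothesis gives $M_w(A)=0$ for $|A|<r$. By (4), $\hat\mu(A)=0$ for $k<|A|<r$.

Suppose that a support set contains a set $A_0$ of size $k+1$. Let $\mu'\ne0$ be the restriction of $\mu$ to supersets of $A_0$. Since $\hat\mu'(A)=\hat\mu(A\cup A_0)$, we have $\mu'\equiv_{r-k-2}0$. Its support thus shatters a set of size $s=r-k-1$, and $s\le d+1$ by Lemma 2.

The subsets of size $\lfloor s/2\rfloor$ of the shattered set are cut out by pairwise incomparable support sets. These lie on different chains, so $s\le s_t$. This contradicts the choice of $r$. ∎

For the lower bounds there are two classes. A class-0 test point has *near set* $\mathcal N$ if it ranks a set $\mathcal N$ of class-0 points first, then all class-1 points, and then the remaining class-0 points.

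**Lemma 3 (near sets).** *If two class-0 test points have near sets of equal size that agree on $A$, then their games have the same $\Lambda_{A,p}$ for every $p$.*

*Proof.* The near set determines the game, since the order within a block of equal labels is irrelevant. Some permutation of the class-0 points fixes $A$ pointwise and maps one near set to the other. It maps one game to the other and preserves $\Lambda_{A,p}$. ∎

*Proof of Theorem 1(c).* Let $s=\min\{d,\lfloor\log_2t\rfloor+1\}$, and let $\mathbf e_1,\dots,\mathbf e_s$ be coordinate vectors. Put $k$ class-0 points at each of $\pm\mathbf e_1,\dots,\pm\mathbf e_s$, and $k$ class-1 points at the origin. The two test sets consist of the vectors $z\in\{\pm1\}^s$ with an even and an odd number of minus signs, respectively, all labeled 0. Each has $2^{s-1}\le t$ points.

The squared distances from $z$ to $z_i\mathbf e_i$, the origin and $-z_i\mathbf e_i$ are $s-1$, $s$ and $s+1$. The near set thus consists of the points at $z_1\mathbf e_1,\dots,z_s\mathbf e_s$. Any $s-1$ coordinates are uniformly distributed in both test sets. By Lemma 3, the profiles of order $s-1$ agree.

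Let $S$ consist of the points at the origin and at $\mathbf e_1,\dots,\mathbf e_s$. Then $u_z(S)=1$, except at $z=(-1,\dots,-1)$, where it is $0$. This vector lies in exactly one of the test sets. ∎

*Proof of the formula in Section 4.* For $k=1$, we have $M_{f_P}(\sigma)=(-1)^{|\sigma|-1}\mathbf 1[\sigma\subseteq P]$ for nonempty $\sigma$. So $\sum_{\sigma\in\mathrm{Del}(S)}M_{f_P}(\sigma)$ is the Euler characteristic of the subcomplex induced on $S\cap P$.

Let $h$ interpolate $\|x\|^2$ linearly on the Delaunay simplices. This function is convex. A prefix $P$ cuts out the vertices at which $h<g$, for an affine $g$. The convex set $\{h<g\}$ deformation retracts onto the induced subcomplex. The Euler characteristic is therefore $\mathbf 1[S\cap P\ne\emptyset]=f_P(S)$. Now apply (3). ∎

### A.2 Proof of the reduction to decoys

We use exponential scaling to express interval conditions linearly, as in [20].

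**Lemma 4 (interval test).** *For an integer interval $I=[l,l']$, an integer $\tau$ and $K>1$, let*
$$\pi_I(\tau)=K^{\tau-l'-1/2}+K^{l-\tau-1/2}.$$
*This is a linear form in $(K^\tau,K^{-\tau})$ with positive coefficients. It is at most $2K^{-1/2}$ for $\tau\in I$, and at least $K^{1/2}$ for $\tau\notin I$.*

*Proof.* Inside $I$, both exponents are at most $-1/2$. Outside $I$, one exponent is at least $1/2$. ∎

**Lemma 5 (embedding).** *Line 4 of Algorithm 1 can be carried out.*

*Proof.* Represent $(P,\gamma)$ by $(b_P,K^\gamma,K^{-\gamma})\in\mathbb R^{\rho+2}$. Give the sites the linear forms
$$(e,I):\ \langle a_e,b_P\rangle-\pi_I(\gamma),\qquad\qquad (e,\gamma'):\ -\langle a_e,b_P\rangle-\pi_{\{\gamma'\}}(\gamma).$$
For large $K$, each form is positive when its site is near and negative otherwise. Every form is negative at $(\mathbf 0,1,1)$.

Rescale the points so that their last coordinate is $1$, and drop that coordinate. Translate so that the image of $(\mathbf 0,1,1)$ is the origin. This defines $\xi(P,\gamma)\in\mathbb R^{\rho+1}$.

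Each form becomes a positive multiple of $\xi\mapsto\langle g,\xi\rangle-1$ for some vector $g$. We have $g\ne0$ because the coefficient of $K^\gamma$ was nonzero. Place the site at $x=2g/\|g\|^2$. Then
$$\|\xi-x\|^2-\|\xi\|^2=\frac{4}{\|g\|^2}\bigl(1-\langle g,\xi\rangle\bigr),$$
which has the required sign. ∎

**Lemma 6 (reduction).** *Let $J=\lceil2/\varepsilon^2\rceil$. Given an $(r,\varepsilon^3/2)$-decoy of rank at most $\rho$ with denominator $Q$, Algorithm 1 satisfies items 1–3 of Theorem 2, with $d=\rho+1$ and $t\le4JQ^2$.*

*Proof.* We have
$$D_j=U_j+R_j^-+\sum_{i\ne j}R_i^+\ \ge0,$$
and $QD_j$ is integral. Since $R$ has total mass zero, $D_j$ has mass $1+\beta$, where $\beta=J\|R\|/2\le\varepsilon$. Thus $t=2QL(1+\beta)\le4JQ^2$.

Call the class-0 test points that come from the summand $U_j$ *regular*. They form a fraction at least $1-\beta$ of the class-0 test points.

*Item 1.* Each $e\in E^*$ contributes exactly one near site. All near sets therefore have size $k|E^*|$. Fix a set $A$ of at most $r$ training points, and let $A'\subseteq E^*$ contain the first components of their sites. Then $|A'|\le r$.

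For a fixed color, the intersection of the near set with $A$ depends only on $P\cap A'$. By Lemma 3, so does $\Lambda_{A,p}$ of the test point's game. Any function of $P\cap A'$ is a linear combination of the indicators $\mathbf 1[B\subseteq P]$ with $B\subseteq A'$. By (2),
$$D_j\equiv_r\delta_\emptyset+\sum_iR_i^+,$$
so its integral against $D_j$ is independent of $j$. The class-1 test points are the same for all $j$.

*Item 2.* Let $S_j$ contain the class-1 points and the points at the $Q$ main sites of the $j$-th copy. Its size is $m=k(Q+1)$. It scores $1$ on the class-1 test points. It also scores $1$ on each regular point of $T_j$, which has one near main site in that copy. Hence $v_j(S_j)\ge1-\beta$.

*Item 3.* Suppose that $S$ contains $s$ points of class 1, so that $s\le k$. Its score on a class-1 test point is $s/k$. On a class-0 test point with near set $\mathcal N$, at least $s-|S\cap\mathcal N|$ of the $k$ nearest points of $S$ have class 1. The score there is thus at most
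$$1-\frac sk+\min\Bigl\{1,\frac{|S\cap\mathcal N|}k\Bigr\}.$$
Choose $j$ uniformly, and then a uniform regular point of $T_j$. A main site $(e,I)$ is near with probability $\frac1JU(e)\frac{|I|}L=\frac1L$. A filler site is near with probability at most $1/L$. Therefore
$$\frac1J\sum_jv_j(S)\le\frac12+\frac12\Bigl(\beta+\frac{|S|}{kL}\Bigr).$$
If $|S|\le m/\varepsilon\le2kQ/\varepsilon$, then $|S|/(kL)\le2/(J\varepsilon)\le\varepsilon$. ∎

**The variants in Section 3.2.** The proofs of items 1 and 2 apply to the class-0 test points alone. A regular point of $T_2$ has no near point in $S_1$, so its $k$ nearest points in $S_1$ all have class 1. This gives $v_2(S_1)\le\beta$ on the class-0 test points.

For the majority vote, let the prediction be any function of the ordered neighbor labels that follows a strict majority. Take $J=\lceil2k/\varepsilon^2\rceil$ and $\theta=\varepsilon^3/(2k)$, so that again $\beta\le\varepsilon$. Items 1 and 2 are unchanged. If $S\cap\mathcal N=\emptyset$, the class-0 test point and the origin see the same sequence of labels, so at most one of them is classified correctly. The average accuracy is thus at most $\frac12+\frac12(\beta+|S|/L)\le\frac12+\varepsilon$.

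All distance comparisons between different classes are strict. Coincident points can therefore be separated by a small perturbation without changing any game.

### A.3 Proof of the bound in the dimension

**Lemma 7 (tree decoy).** *For all $r\ge1$ and $\theta>0$, there is an $(r,\theta)$-decoy whose rank is at most $r+3$ for every $J$.*

*Proof.* Let $H=\lceil r2^{r+1}/\theta\rceil$. Let $E$ be the set of words of length $0,\dots,H-1$ over $[r]=\{1,\dots,r\}$. These are the internal nodes of an $r$-ary tree. Put $U(w)=1/(Hr^{|w|})$.

For a leaf $\omega\in[r]^H$ and a nonempty $X\subseteq[r]$, let $P(\omega,X)$ be the set of proper initial segments of $\omega$ whose next letter lies in $X$. With $\omega$ uniform, define
$$R_0=\frac1H\sum_{\emptyset\ne X\subseteq[r]}(-1)^{|X|-1}\frac r{|X|}\,\mathbb E_\omega\,\delta_{P(\omega,X)},\qquad R=R_0-\hat R_0(\emptyset)\,\delta_\emptyset .$$
Then $\hat R(\emptyset)=0$ and $\|R\|\le2r2^r/H\le\theta$.

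*Moments.* Let $1\le|A|\le r$. If the nodes of $A$ do not lie on one path, then $\hat R(A)=0$. Otherwise, let $w$ be the deepest node of $A$. Let $Y$ be the set of letters that follow the other members of $A$ in the word $w$. Given that the path reaches $w$, its next letter is uniform, so
$$\Pr[A\subseteq P(\omega,X)]=r^{-|w|}\,\mathbf 1[Y\subseteq X]\,\frac{|X|}r .$$
Consequently,
$$\hat R(A)=U(w)\sum_{\emptyset\ne X\supseteq Y}(-1)^{|X|-1}.$$
If $|A|=1$, then $Y=\emptyset$ and the sum is $1$. If $2\le|A|\le r$, then $0<|Y|<r$ and the sum is $0$. This proves (2).

*Rank.* Number the nodes of all $J$ trees, including their leaves, in preorder starting from $1$. The subtree of $w$ occupies an interval $I_w$. Give each pattern a position $\tau$ and coordinates $\zeta_0,\dots,\zeta_r$ as follows.

- For $P(\omega,X)$, let $\tau$ be the number of $\omega$. For $i\ge1$, set $\zeta_i=1$ if $i\in X$ and $\zeta_i=-1$ otherwise. Set $\zeta_0=\sum_{s=1}^H2^{-s}\zeta_{\omega_s}$.
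- For $\{w'\}$, let $\tau$ be the number of $w'$. Set $\zeta_i=-1$ for $i\ge1$, and $\zeta_0=2^{-|w'|-1}-\sum_{s=1}^{|w'|}2^{-s}$.
- For $\emptyset$, set $\tau=0$ and $\zeta=0$.

If a set has several such descriptions, use any one of them. Give the node $w$ the linear form
$$\psi_w(\zeta)=\zeta_0-\sum_{s=1}^{|w|}2^{-s}\zeta_{w_s}.$$
We always have $|\psi_w|\le2$. If $\tau\notin I_w$, then $w$ is not in the pattern. If $\tau\in I_w$, there are two cases.

- For $P(\omega,X)$, we have $\psi_w=\sum_{s=|w|+1}^H2^{-s}\zeta_{\omega_s}$. This has the sign of its first term, which is positive exactly when $w\in P(\omega,X)$.
- For $\{w'\}$, we have $\psi_w=2^{-|w'|-1}-\sum_{s=|w|+1}^{|w'|}2^{-s}$. This is positive exactly when $w=w'$.

In both cases $|\psi_w|\ge2^{-H}$. By Lemma 4, for large $K$ the quantity $\psi_w(\zeta)-\pi_{I_w}(\tau)$ is positive when $w$ is in the pattern and negative otherwise. It is a linear form in $(\zeta_0,\dots,\zeta_r,K^\tau,K^{-\tau})\in\mathbb R^{r+3}$. ∎

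Lemmas 6 and 7 prove Theorem 2(A).

*Proof of Corollary 3.* Apply Lemma 7 with $r=d-2$, $\theta=\varepsilon$ and $J=1$. Rescale the pattern vectors so that their last coordinate is $1$. The patterns become points of $\mathbb R^d$, and the nodes become halfspaces.

Normalize $U+R^-$ and $\delta_\emptyset+R^+$ by their common mass $1+\|R\|/2$. By (2), they agree on all intersections of at most $r$ halfspaces. The union contains the points of the singletons and omits the point of $\emptyset$. ∎

### A.4 Proof of the bound in the test set size

The next decoy is a mixture of biased coins with square-spaced biases, as in [21,22]. Polynomial hashing keeps its denominator small.

**Lemma 8 (hashed decoy).** *For $r\ge1$ and $0<\theta\le1/2$, there is an $(r,\theta)$-decoy with $\log Q=\mathcal O(r\log(r/\theta))$.*

*Proof.* Let $b\ge r^2$ and $q\ge8b/\theta$ be the smallest such powers of two. Let $E=\mathbb F_q$, with $U$ uniform.

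For $0\le j\le r$, put $p_j=j^2/b$ and fix $F_j\subseteq\mathbb F_q$ of size $p_jq$. Let $B_j$ be the law of $\{e:h(e)\in F_j\}$, where $h$ is a uniform polynomial of degree less than $r$. Any $r$ values of $h$ are independent and uniform. Hence $\hat B_j(A)=p_j^{|A|}$ for $|A|\le r$, with $0^0=1$.

Lagrange interpolation gives $f'(0)=\sum_{j=0}^r\eta_jf(p_j)$ for all polynomials $f$ of degree at most $r$, where
$$\eta_j=(-1)^{j-1}\frac{2b}{j^2}\,\frac{\binom{2r}{r+j}}{\binom{2r}r}\quad(j\ge1),\qquad \eta_0=-\sum_{j\ge1}\eta_j .$$
Set $R=q^{-1}\sum_j\eta_jB_j$. Taking $f(p)=p^{|A|}$ gives the moment condition in (2). Also $\|R\|\le(4b/q)\sum_{j\ge1}j^{-2}<8b/q\le\theta$. A denominator is $Q=q^{r+1}(2r)!$. ∎

Every decoy has rank at most $J|E|$: take coordinate vectors for the $a_e$ and sign vectors for the $b_P$. Lemmas 6 and 8 therefore prove Theorem 2(B).

### A.5 Proof of the simultaneous bound

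**Lemma 9 (graded decoy).** *For $r\ge1$ and $0<\theta\le1/2$, there is an $(r,\theta)$-decoy for which $\log Q$ and the rank are both $\mathcal O(r\log^6(r/\theta))$, uniformly in $J$.*

We alternate an operation that reduces the norm with one that doubles the order, in the spirit of hardness amplification [23,15]. A grading lets us discard everything that affects only higher moments.

*Proof.* Put $c_0=2^{20}$. Consider a set $E$ of size $2^\nu$ with uniform $U$. Each $e\in E$ is assigned a nonempty finite set $\sigma(e)$ of *atoms*. For a set $Z$ of atoms, let $P(Z)=\{e:\sigma(e)\subseteq Z\}$. A *term of length $\ell$* is a measure $\pm2^{-\ell}\delta_{P(Z)}$, where $\ell$ is an integer and $|Z|\le c_0\ell$.

A *scheme* with parameters $(r,x,\nu,\lambda)$ consists of these data and of sums of terms $R_1,\dots,R_r$. In this proof, subscripts on $R$ denote grades rather than copies. We require:

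- **(S1)** $P(\sigma(e))=\{e\}$ and $|\sigma(e)|\le c_0\nu$ for all $e$, so that $U$ is a sum of terms of length $\nu$.
- **(S2)** $R_1+\dots+R_s\equiv_sU-\delta_\emptyset$ for $1\le s\le r$.
- **(S3)** The terms of $R_s$ have length at most $\nu+\lambda s$. The absolute weights of all terms sum to at most $2^{-x}$.

Subtracting consecutive cases of (S2) gives $R_s\equiv_{s-1}0$. For $s=1$, use $U-\delta_\emptyset\equiv_00$.

*Start.* Take $E=[c_0]$, $\sigma(e)=\{e\}$ and $R_1=2^{-20}(\delta_E-\delta_\emptyset)$. The parameters are $(1,19,20,0)$.

*Squaring.* We show that $(r,x,\nu,\lambda)$ yields $(r,2x,2\nu,2\lambda)$.

Use $E\times E$ with two disjoint copies of the atoms, and set $\sigma(e_1,e_2)=\sigma(e_1)\sqcup\sigma(e_2)$. Define $\delta_P\otimes\delta_{P'}=\delta_{P\times P'}$. A product of terms is a term, and their lengths add. Put
$$R'_s=\sum_{\max(a,b)=s}R_a\otimes R_b .$$
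Then (S1) and (S3) hold. The sum $R'_1+\dots+R'_s$ is the tensor square of $R_1+\dots+R_s$. Its moment at $A$ is the product of the moments at the two projections of $A$. For $|A|\le s$, this is $2^{-2\nu}$ if $A$ is a singleton and zero otherwise. This proves (S2).

*Doubling.* With $c=2^x$, we show that $(r,x,\nu,\lambda)$ yields $(2r,\,x-3,\,\nu+x,\,\lambda+c\nu/r)$.

Take the disjoint union of $c$ copies of the scheme, marked by superscripts. Then (S1) persists. For measures on different copies, define $\delta_P*\delta_{P'}=\delta_{P\cup P'}$. Under $*$, moments multiply and lengths of terms add. In particular, if one factor has no nonzero moment below size $a$ and the other has none below size $b$, then their product has none below size $a+b$.

Put $V_0=U$ and $V_s=-R_s$ for $1\le s\le r$. Let
$$W_s=\sum_{s_1+\dots+s_c=s}V^{(1)}_{s_1}*\dots*V^{(c)}_{s_c},$$
so that $W_s\equiv_{s-1}0$ for $s\ge1$. Define
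$$R'_s=\begin{cases}\frac1c\sum_iR^{(i)}_s,&s\le r,\\[2pt] \frac1c\,(W_0+\dots+W_{r+1}-\delta_\emptyset),&s=r+1,\\[2pt] \frac1c\,W_s,&r+1<s\le2r.\end{cases}$$
For $s\le r$, (S2) is inherited. For $r<s\le2r$, put $\mu=U-\delta_\emptyset-\sum_{a=1}^rR_a$, so that $\mu\equiv_r0$. Then
$$W_0+\dots+W_s\ \equiv_s\ \sum_{a\ge0}W_a=(\delta_\emptyset+\mu^{(1)})*\dots*(\delta_\emptyset+\mu^{(c)})\ \equiv_{2r}\ \delta_\emptyset+\sum_i\mu^{(i)} .$$
Hence $R'_1+\dots+R'_s\equiv_s\frac1c\sum_iU^{(i)}-\delta_\emptyset$, which is (S2).

The total absolute weight is at most
$$2^{-x}+\frac{(1+2^{-x})^c+1}c\le5\cdot2^{-x}\le2^{-(x-3)}.$$
For $s\le r$, the lengths increase by $x$, as does $\nu$. For $s>r$, they are at most $x+c\nu+\lambda s\le(\nu+x)+(\lambda+c\nu/r)s$. This proves (S3).

*Schedule.* Write the current order as $2^y$. One *round* squares once and then doubles $h=\lceil2x/7\rceil$ times, where $x$ is the value at the start of the round. It sends $(x,y)$ to $(2x-3h,\,y+h)$.

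The new value of $x$ lies between $(8x-18)/7$ and $8x/7$, and $2x-y$ does not increase. After $i$ rounds we thus have
$$18+(8/7)^i\le x_i\le19\,(8/7)^i,\qquad y_i\ge2x_i-38 .$$
In the doubling numbered $a=0,1,\dots$ of a round, the ratio of $c$ to the current order is at most $2^{38-4a}$. Therefore
$$\nu_{i+1}\le2\nu_i+x_i^2,\qquad \lambda_{i+1}\le2\lambda_i+2^{39}\nu_{i+1}.$$
Since $(8/7)^2<2$, we obtain $\nu_i=\mathcal O(2^i)$ and $\lambda_i=\mathcal O((i+1)2^i)$.

Now let $r$ be the target order. Stop at the first $i$ with $(8/7)^i\ge1+\log_2(r/\theta)$. Then $2^{y_i}\ge r$ and $2^{-x_i}\le\theta$. Since $(8/7)^6>2$, both $\nu_i$ and $\lambda_i$ are $\mathcal O(\log^6(r/\theta))$.

The measure $R=R_1+\dots+R_r$ satisfies (2). All its terms, and those of $U$, have length at most
$$\ell=\lceil\nu_i+\lambda_ir\rceil=\mathcal O(r\log^6(r/\theta)).$$
So $Q=2^\ell$ is a denominator.

*Rank.* Identify the atoms of all $J$ copies with distinct integers. Every pattern is $P(Z)$ for some $Z$ with $|Z|\le c_0\ell$. As in the standard construction of neighborly polytopes, let $g_Z(\tau)=\prod_{b\in Z}(\tau-b)^2$. The quantity
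$$\tfrac12-\sum_{a\in\sigma(e)}g_Z(a)$$
equals $1/2$ if $e\in P(Z)$, and is at most $-1/2$ otherwise. It is an affine function of the $2c_0\ell+1$ coefficients of $g_Z$. The rank is therefore at most $2c_0\ell+2$. ∎

Lemmas 6 and 9 prove Theorem 2(C).
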